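\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\lex}{\mathsf{lex}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Bit-Complexity Cost of Learning Halfspaces under\\
Approximate Pan-Privacy and Robust Shuffle Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
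\maketitle

\begin{abstract}
We study how the number of examples needed to learn a halfspace privately depends on the length of the examples. For $d$ coordinates of $b$ bits each, \citet{FX14} showed that pure differential privacy requires $\Omega(d^2b)$ examples. Approximate privacy was later shown to reduce the dependence on $b$ to $\log^* b$, by algorithms in which a trusted curator holds the whole sample.

We show that this saving is lost in the standard streaming and distributed models that limit trust in the curator. Our lower bounds concern $(\alpha,\beta)$-privacy on $n$ examples, with $\alpha$ constant and $\beta\le c/n^2$ for a small constant $c$. They allow arbitrary hypotheses and unlimited memory and computation.
\begin{itemize}
\item For $d\ge2$ and $b\ge\log d$, one-pass pan-private learning of halfspaces to error $\eps\le1/16$ requires $\Omega(d^2b/\eps)$ examples. For smaller $b$ we lose at most a factor $\log d$. The same bound holds for shuffle and secure-aggregation protocols with any number $T$ of rounds, if each user speaks once, and each round has at least $8\ln(100T)$ users and stays private when half of them drop out.
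\item Suppose that a pan-private learner may process $k$ raw examples at a time. For fixed $d$, $k$ and small fixed error there is a sharp transition at $k=d$. The sample complexity is $\Theta(b)$ if $k<d$, and $O(\log b+\log(1/\beta))$ if $k\ge d$.
\item One-pass pan-private learning of a centered Gaussian in $\R^3$ with covariance between $I$ and $\kappa I$ requires $\Omega(\log\kappa)$ examples.
\end{itemize}
Algorithms in these models can extract an unbounded amount of information from a few examples, so the usual information and communication arguments do not apply. Our main tool bounds precision instead. After $n$ random points of a random real line, the distribution of a private state essentially depends on only the first $O(n)$ bits of the coefficients.
\end{abstract}

\section{Introduction}

A linear classifier in $d$ dimensions can be learned from $O(d)$ examples, however many bits are used to write each coordinate.\footnote{In this discussion the accuracy, confidence and privacy parameters are suppressed.} This changes when the examples describe individuals and the learner has to be differentially private \citep{DMNS06}. Let $I_b=\{0,\ldots,2^b-1\}$, and let $\HS_b^d$ be the class of halfspaces over $I_b^d$. \citet{FX14} characterized the sample complexity of learning with pure differential privacy by one-way communication complexity. They deduced that $\HS_b^d$ requires $\Omega(d^2b)$ examples, which matches the generic upper bound of \citet{KLNRS11}. Pure privacy therefore multiplies the cost of linear classification by both the dimension and the bit length. Their main open question was what remains of such costs under approximate privacy.

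When a trusted curator holds the sample, almost nothing remains of the factor $b$. This was first shown for thresholds \citep{BNS13,BNSV15} and then for halfspaces \citep{BMNS19,KMST20,NTY26}. The recent learner of \citet{KT26} uses $\tilde O(d^{2.5}\log^*b)$ examples, and $\Omega(\log^*b)$ examples are necessary \citep{ALMM19}.

These algorithms compute on many raw examples together, and several models of privacy were designed to avoid exactly that. A \emph{pan-private} algorithm reads the examples one at a time and remains private even if its memory is exposed at some moment \citep{DNPRY10,AJM20}. In the \emph{shuffle} model, and with \emph{secure aggregation}, the learner sees only the multiset or the sum of the users' randomized messages \citep{CSUZZ19,EFMRTT19}. Approximate privacy is still powerful in these models. A histogram with bounded noise recovers a frequent item of any length from $O(\log(1/\beta))$ examples \citep{BC20}. In particular, no function of the sample size bounds the information carried by the output, and the argument of Feldman and Xiao breaks down just as it does for a curator. This leaves open whether the factor $b$ can be removed in these models too.

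\subsection{Our results}

We show that it cannot be removed in any dimension $d\ge2$. In fact, once $b\ge\log d$, the whole lower bound for pure privacy holds for approximate privacy. We allow a pan-private algorithm to read its input in batches of $k$ examples, with exposure only between batches. The usual model is $k=1$. The term \emph{robust aggregation} covers both shuffling and secure aggregation when each user speaks once. Section~\ref{sec:privacy} has the definitions.

\begin{theorem}\label{thm:main}
For every integer $k\ge1$ and every $\alpha>0$ there is $c>0$ such that the following holds for all $d>k$, $b\ge1$ and $0<\eps\le1/16$. Suppose that an algorithm $(\eps,1/4)$-learns $\HS_b^d$ from $n$ examples, that $\beta\le c/n^2$, and that either
\begin{enumerate}
\item[(a)] the algorithm is $(\alpha,\beta)$-pan-private with batch size $k$, or
\item[(b)] $k=1$ and the algorithm is an $(\alpha,\beta)$-robust aggregation protocol with $T$ rounds, each having at least $8\ln(100T)$ users.
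\end{enumerate}
Then
\[
n\ \ge\ c\cdot\frac{d^2b}{\eps}\cdot\min\Big\{1,\frac{b}{\log d}\Big\}.
\]
\end{theorem}

To our knowledge, the only earlier lower bound in these models that grows with $b$ is the $\Omega(\log^*b)$ inherited from the central model. Already for halfplanes, Theorem~\ref{thm:main} gives a gap of $\Omega(b)$ against $\tilde O(\log^*b)$ between these models and the central one.

Our second result shows that the linear dependence on $b$ and the condition $d>k$ are both optimal. It thus determines exactly how many examples must be processed together before approximate privacy starts to save on bit length.

\begin{theorem}\label{thm:transition}
Fix $d\ge2$, $\alpha>0$ and $\eps,\delta\in(0,1)$. The class $\HS_b^d$ can be $(\eps,\delta)$-learned
\begin{enumerate}
\item from $O(b)$ examples by an $(\alpha,0)$-pan-private algorithm with batch size $1$, and
\item from $O(\log b+\log(1/\beta))$ examples by an $(\alpha,\beta)$-pan-private algorithm with batch size $d$, for every $\beta\in(0,1/2)$.
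\end{enumerate}
Hence for $\eps\le1/16$, $\delta\le1/4$ and $\beta=c/n^2$ with $c>0$ small enough, the sample complexity with batch size $k$ is $\Theta(b)$ if $k<d$, and is $O(\log b)$ if $k\ge d$.
\end{theorem}

The method also applies to estimation. A curator can learn a Gaussian with approximate privacy at a cost that does not depend on its condition number \citep{KMSSU22,AL22}. A pan-private algorithm has to pay for every bit of the condition number.

\begin{theorem}\label{thm:gauss}
For every $k\ge1$ and $\alpha>0$ there is $c>0$ with the following property. Suppose that an $(\alpha,\beta)$-pan-private algorithm with batch size $k$ reads $n\ge1$ examples, where $\beta\le c/n^2$. If it learns every $N(0,\Sigma)$ on $\R^{k+2}$ with $I\preceq\Sigma\preceq\kappa I$ to total variation distance $1/4$ with probability $3/4$, then $n\ge c\log\kappa$.
\end{theorem}

Our starting point is the pair of hard examples in \citep{FX14}. A mistake tree has many levels, but its examples share long prefixes that a histogram can recover at once. A line over a finite field gives its points nothing in common to recover, but it is not a halfspace. A line over the \emph{reals} has the useful properties of both. Its coefficients have arbitrarily many digits. Moreover, the mean of any bounded statistic of a random point on it depends only weakly on all but the next few unknown digits. This smoothing property holds for statistics with values in any Hilbert space. We show that privacy makes each update of the state act, up to a small error, as a bounded operator on a Hilbert space of densities. Together, the two facts imply that the state gains only $O(1)$ digits of precision per example (Theorem~\ref{thm:core}). Finally, for $b\ge\log d$, a single halfspace can encode $\Omega(d)$ independent lines, each to $\Omega(db)$ digits.

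\subsection{Related work}

The closest work is that of \citet{CU21}, who proved pan-private and robust shuffle lower bounds for problems such as parity learning and selection (see also \citealp{NY21}). Their hybrid argument needs a family of distributions that every bounded statistic confuses with one fixed distribution. Halfspaces can be learned with statistical queries \citep{BFKV98}, and our hard distributions are easy to tell apart. We build on the hybrid argument, but change the reference distribution as more digits become available and keep track of all scales at once. Using users with known data to turn a robust shuffle protocol into a streaming algorithm is an idea of \citet{BCJM21}. Some restriction on interaction is needed in Theorem~\ref{thm:main}(b), since with an honest majority of users who speak twice a shuffler can emulate a curator \citep{BHNS20}. In the more restrictive local model information bounds do apply, and $\Theta(b)$ users are needed even for a median \citep{ABGIP25}.

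\citet{Fel17} showed that lines over a finite field are hard for statistical queries. \citet{FG17} used hyperplanes over finite fields to separate queries on $k$ examples from queries on $k+1$ examples. The transition in Theorem~\ref{thm:transition} has the same source, namely that $d$ points determine a hyperplane. The smoothing effect of Radon-type transforms is classical, and our proof of Lemma~\ref{lem:smooth} follows the Fourier argument used for velocity averaging by \citet{GLPS88}. Writing one long integer across many coordinates is in the spirit of the constructions of \citet{Mur71} and \citet{FX14}. We credit the ingredients of the upper bounds where they are used.

\section{Preliminaries}

Logarithms are base $2$ unless written $\ln$. Total variation distance is denoted by $\TV$, and $|\cdot|$ is the Euclidean norm. Data and state spaces are standard Borel, and all maps and Markov kernels are measurable. Consequently the $L^2$ spaces below are separable, and densities can be chosen to be jointly measurable in their parameters. We write $\nu K$ for the image of a measure $\nu$ under a kernel $K$.

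\subsection{Learning model}

\begin{definition}
An algorithm \emph{$(\eps,\delta)$-learns} a class of Boolean functions from $n$ examples if the following holds for every $f$ in the class and every distribution $\D$ on the domain. Given $n$ independent examples $(x,f(x))$ with $x\sim\D$, with probability at least $1-\delta$ it outputs a Boolean function $h$ with $\Pr_{x\sim\D}[h(x)\ne f(x)]\le\eps$.
\end{definition}

The function $h$ need not belong to the class, and we place no limit on running time.

\subsection{Privacy models}\label{sec:privacy}

A randomized function $A$ of a sample is \emph{$(\alpha,\beta)$-differentially private} if $\Pr[A(S)\in E]\le e^\alpha\Pr[A(S')\in E]+\beta$ for every event $E$ and all samples $S,S'$ that differ in one example. If the samples differ in at most $k$ examples, the same inequality follows with parameters $(k\alpha,\,ke^{k\alpha}\beta)$.

\begin{definition}
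In a \emph{streaming algorithm with batch size $k$}, the sample is divided in advance into consecutive batches of at most $k$ examples. Each batch is read once, and the state is then replaced by a randomized function of the old state and the batch. The output is a randomized function of the last state. The algorithm is \emph{$(\alpha,\beta)$-pan-private} if, for every $t$, the pair consisting of the state after batch $t$ and the output is $(\alpha,\beta)$-differentially private.
\end{definition}

For $k=1$ this is pan-privacy against a single intrusion, as in \citep{AJM20,CU21}. Our lower bounds use only that each state, on its own, is private with respect to the most recent batch.

\begin{definition}
In an \emph{aggregation protocol}, each user holds one example, and the users are divided in advance into $T$ groups. In round $t$, every user in group $t$ produces an element of a commutative monoid. It may depend on the user's example and independent private coins, on public coins, and on the transcript of earlier rounds. Only the sum of these elements is added to the transcript, and the output is computed from the transcript and the public coins. The protocol is \emph{$(\alpha,\beta)$-robust} if, for every $t$ and every value of the public coins and the earlier transcript, the sum over any set of at least half of group $t$ is $(\alpha,\beta)$-differentially private.
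\end{definition}

Multisets under union give the multi-message shuffle model, with robustness in the sense of \citet{BCJM21}. Addition in an abelian group gives secure aggregation.

\section{Private states gain precision slowly}\label{sec:core}

Fix $k\ge1$ and put $s=k+1$. The unknown is a vector $\theta$, uniform in $[0,1)^s$, and an observation is a pair $(x,\ip{x}{\theta})$. We use two distributions for $x$.
\begin{itemize}
\item In the \emph{grid design with $L$ bits}, $x=(x_1,\ldots,x_k,1)$, where the $x_i$ are independent and uniform on $2^{-L}I_L$.
\item In the \emph{Gaussian design}, $x$ is a standard normal vector in $\R^s$. In this case we set $L=\infty$.
\end{itemize}
A batch of $k$ observations is $z=(M,M\theta)$, where $M$ is a $k\times s$ matrix with independent rows drawn from the design. Let $P_\theta$ be its law on $Z=\R^{k\times s}\times\R^k$. A \emph{dyadic cube} of side $2^{-J}$ is obtained by fixing the first $J$ binary digits of each coordinate of $\theta$.

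A \emph{chain of length $N$} consists of an initial law $\nu_0$ and Markov kernels $K_{t,z}$, for $1\le t\le N$ and $z\in Z$. A law is \emph{reachable at time $t$} if it is a mixture of laws $\nu_0K_{1,z_1}\cdots K_{t,z_t}$. The chain is \emph{$(\Lambda,\beta)$-private} if
\begin{equation}\label{eq:private}
\nu K_{t,z}(E)\le\Lambda\cdot\nu K_{t,z'}(E)+\beta
\end{equation}
for all $t$, all $z,z'\in Z$, all events $E$ and all $\nu$ reachable at time $t-1$. The inequality is preserved by mixtures, so it suffices to check it for fixed $z_1,\ldots,z_{t-1}$. We write $K_{t,\theta}=\E_{z\sim P_\theta}K_{t,z}$.

\begin{theorem}\label{thm:core}
For every $k\ge1$ and $\Lambda\ge2$ there is an integer $C$ with the following property. Consider a $(\Lambda,\beta)$-private chain of length $N\ge1$ with $\beta\le1/(CN^2)$, and either design with $L\ge C\log(2N)$. Then there are laws $\nu_Q$, one for each dyadic cube $Q$ of side $2^{-CN}$, such that
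\[
\E_\theta\,\TV\big(\nu_0K_{1,\theta}\cdots K_{N,\theta},\ \nu_{Q(\theta)}\big)\le\frac1{100},
\]
where $Q(\theta)$ is the cube containing $\theta$.
\end{theorem}

We will use the theorem through the following immediate consequence. Run the chain on independent batches from $P_\theta$, and let $o$ be a randomized function of its last state. Then every function $\Phi$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:use}
\E\,\Phi(\theta,o)\le\frac1{100}+\sup_{Q,\,o'}\ \E_{\theta\in Q}\,\Phi(\theta,o'),
\end{equation}
where $Q$ ranges over dyadic cubes of side $2^{-CN}$ and $o'$ over fixed outputs.

\subsection{Smoothing of Hilbert-valued statistics}

Since $M$ has only $s-1$ rows, we can choose, measurably, a unit vector $\omega=\omega(M)$ with $M\omega=0$. A batch does not change when $\theta$ moves in the direction $\omega$. We first check that this direction is well spread.

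\begin{lemma}\label{lem:spread}
For either design, every unit vector $u\in\R^s$ and every $\tau\in(0,1]$,
\[
\Pr_M\big[\,|\ip{\omega}{u}|\le\tau\,\big]=O_k\big(\tau^{1/k}+2^{-L}\big).
\]
\end{lemma}
\begin{proof}
In the Gaussian design $\omega$ is uniform on the sphere up to sign, so the probability is $O_k(\tau)$.

For the grid design, we claim that every unit vector $v$ and every $\eta>0$ satisfy
\begin{equation}\label{eq:row}
\Pr_x\big[\,|\ip{v}{x}|\le\eta\,\big]\le8s\eta+2^{-L}.
\end{equation}
If $|v_i|\ge1/(4s)$ for some $i\le k$, condition on the other coordinates of $x$. The event then confines $x_i$ to an interval of length $8s\eta$. Otherwise $\sum_{i\le k}|v_i|<1/4$ and $|v_s|>3/4$, so $|\ip{v}{x}|>1/2$ always. In that case the event is empty unless the right side of \eqref{eq:row} exceeds $1$.

Let $M_u$ be the square matrix whose first row is $u$ and whose other rows are those of $M$. The rows of $M$ have length at most $\sqrt s$ and are orthogonal to $\omega$, so $|\det M_u|\le s^{k/2}|\ip{\omega}{u}|$. Also, $|\det M_u|$ is the product, over the $k$ rows of $M$, of the distance from that row to the span of the preceding rows of $M_u$. Hence $|\ip{\omega}{u}|\le\tau$ forces one of these distances to be at most $\sqrt s\,\tau^{1/k}$. Each span is a proper subspace determined by the preceding rows. Apply \eqref{eq:row} to a unit normal of it, and take a union bound over the $k$ rows.
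\end{proof}

Let $Q$ be a dyadic cube and $F$ a function on $Q$ with values in a Hilbert space. Write $\|F\|_Q^2=\E_{\theta\in Q}\|F(\theta)\|^2$. Let $E_jF$ be the function obtained by averaging $F$ over each dyadic subcube whose side is $2^{-j}$ times that of $Q$. Thus $E_j$ is an orthogonal projection for the norm $\|\cdot\|_Q$.

\begin{lemma}\label{lem:smooth}
Let $\rho=2^{-1/(6k)}$. There is $\Gamma=\Gamma(k)$ with the following property. Let $\phi$ map $Z$ into the unit ball of a separable Hilbert space, and let $F(\theta)=\E_{z\sim P_\theta}\phi(z)$. Then, for every dyadic cube $Q$ and every integer $0\le j\le L$,
\[
\|F-E_jF\|_Q\le\Gamma\rho^{\,j}.
\]
\end{lemma}

The bound depends neither on the dimension of the Hilbert space nor on the size of $Q$. This is why a design with $O(\log N)$ bits can hide $\Omega(N)$ digits of $\theta$.

\begin{proof}
We have $F=\E_M\,g_M$, where $g_M(\theta)=\phi(M,M\theta)$. We use only that $\|g_M\|\le1$ on $\R^s$ and that $g_M$ is invariant under translations along $\omega(M)$. Both properties survive translating and dilating $\theta$, so we may assume that $Q=[0,1)^s$.

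Put $G_M=g_M\mathbf 1_Q$ and $G=\E_MG_M=F\mathbf 1_Q$. These functions have norm at most $1$ in $L^2(\R^s)$. We use the Fourier transform and Plancherel's identity, coordinatewise in an orthonormal basis of the Hilbert space. For $t>0$, invariance along $\omega$ gives
\[
\int\big|e^{2\pi it\ip{\omega}{\xi}}-1\big|^2\,\|\widehat G_M(\xi)\|^2\,d\xi
=\|G_M(\cdot+t\omega)-G_M\|_{L^2}^2
\le\mathrm{vol}\big(Q\,\triangle\,(Q-t\omega)\big)\le2t\sqrt s.
\]
Let $R=2^{j/3}$ and average over $t\in[0,1/R]$. When $|\ip{\omega}{\xi}|\ge R$, the average of the first factor of the integrand is at least $2-1/\pi>1$. Therefore
\begin{equation}\label{eq:slab}
\int_{|\ip{\omega}{\xi}|\ge R}\|\widehat G_M(\xi)\|^2\,d\xi\le\frac{\sqrt s}{R}.
\end{equation}

Fix $\xi$ with $|\xi|\ge R^2$, and split $\widehat G(\xi)=\E_M\widehat G_M(\xi)$ according to whether $|\ip{\omega}{\xi}|\ge R$. By Cauchy--Schwarz,
\[
\|\widehat G(\xi)\|^2\le
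2\,\E_M\Big[\|\widehat G_M(\xi)\|^2\,\mathbf 1_{|\ip{\omega}{\xi}|\ge R}\Big]
+2\Pr_M\big[\,|\ip{\omega}{\xi}|<R\,\big]\cdot\E_M\|\widehat G_M(\xi)\|^2 .
\]
Lemma~\ref{lem:spread} with $u=\xi/|\xi|$ and $\tau=1/R$ bounds the probability by $O_k(R^{-1/k}+2^{-L})$. This is $O_k(R^{-1/k})$ because $j\le L$. Integrating and using \eqref{eq:slab}, we obtain $\int_{|\xi|\ge R^2}\|\widehat G\|^2=O_k(R^{-1/k})$. So for every $h\in\R^s$ with $\|h\|_\infty\le2^{-j}=R^{-3}$,
\[
\|G(\cdot+h)-G\|_{L^2}^2\le(2\pi|h|R^2)^2+4\int_{|\xi|\ge R^2}\|\widehat G\|^2=O_k(R^{-1/k}).
\]

Finally, let $\theta$ be uniform in $Q$, and let $\theta'$ be uniform in the dyadic cube of side $2^{-j}$ containing $\theta$. Then
\[
\|F-E_jF\|_Q^2=\tfrac12\,\E\|F(\theta')-F(\theta)\|^2
\le2^{js}\int_{\|h\|_\infty\le2^{-j}}\|G(\cdot+h)-G\|_{L^2}^2\,dh=O_k(R^{-1/k}),
\]
and $R^{-1/k}=\rho^{2j}$.
\end{proof}

\subsection{A block of private steps}

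Applying Lemma~\ref{lem:smooth} to one step at a time would cost $\Theta(\log N)$ digits per step, since the error of each step must be $O(1/N)$. The next lemma handles $m$ steps together with $O(m+\log N)$ digits. Put
\[
\lambda=\sqrt\rho,\qquad A=\sqrt\Lambda\,\Big(1+\frac{\Gamma}{\lambda(1-\lambda)}\Big).
\]

\begin{lemma}\label{lem:block}
Consider a $(\Lambda,\beta)$-private chain with $\Lambda\ge2$, a dyadic cube $Q$, and a fixed law $\nu$ reachable at time $t_0$. Let $\mu_\theta=\nu K_{t_0+1,\theta}\cdots K_{t_0+m,\theta}$. Then for $0\le j\le L$,
\[
\E_{\theta\in Q}\,\TV\big(\mu_\theta,(E_j\mu)_\theta\big)\le A^m\lambda^j+\Lambda^m\beta .
\]
\end{lemma}

\begin{proof}
Renumber the steps so that $t_0=0$, and write $\nu_0=\nu$. Fix any $z^*\in Z$ and define reference laws $\nu_t=\nu_{t-1}K_{t,z^*}$. They are reachable and do not depend on $\theta$.

\paragraph{From kernels to bounded operators.}
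Fix $t$ and $z$, and let $\pi=\nu_{t-1}K_{t,z}$. By \eqref{eq:private}, the measure $\min(\pi,\Lambda\nu_t)$ has mass at least $1-\beta$. Let $w$, with values in $[0,1]$, be its density with respect to $\pi$. Define the sub-Markov kernel $\widetilde K_{t,z}(\sigma,d\sigma')=w(\sigma')K_{t,z}(\sigma,d\sigma')$. Then
\begin{equation}\label{eq:trunc}
\nu_{t-1}\widetilde K_{t,z}\le\Lambda\nu_t,\qquad\text{and}\qquad\nu_{t-1}\widetilde K_{t,z}\text{ has mass at least }1-\beta.
\end{equation}
For $g\in L^2(\nu_{t-1})$, let $T_{t,z}\,g$ be the density of $(g\nu_{t-1})\widetilde K_{t,z}$ with respect to $\nu_t$. For $g'\in L^2(\nu_t)$, Cauchy--Schwarz and \eqref{eq:trunc} give
\[
\Big|\iint g(\sigma)g'(\sigma')\,\nu_{t-1}(d\sigma)\,\widetilde K_{t,z}(\sigma,d\sigma')\Big|
\le\|g\|_{L^2(\nu_{t-1})}\cdot\sqrt\Lambda\,\|g'\|_{L^2(\nu_t)} .
\]
So $T_{t,z}:L^2(\nu_{t-1})\to L^2(\nu_t)$ has norm at most $\sqrt\Lambda$. The same holds for $T_{t,\theta}=\E_{z\sim P_\theta}T_{t,z}$.

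Define $v_0(\theta)=1$ and $v_t(\theta)=T_{t,\theta}\,v_{t-1}(\theta)$. The measure $v_t(\theta)\nu_t$ is the result of running the truncated kernels from $\nu$ on independent batches from $P_\theta$. By \eqref{eq:trunc} and induction, $0\le v_t(\theta)\le\Lambda^t$. Step $t$ therefore loses mass at most $\Lambda^{t-1}\beta$. It follows that $\mu_\theta-v_m(\theta)\nu_m$ is a nonnegative measure of mass at most $\Lambda^m\beta$. Since the $L^1(\nu_m)$ norm is at most the $L^2(\nu_m)$ norm,
\begin{equation}\label{eq:tv}
\E_{\theta\in Q}\,\TV\big(\mu_\theta,(E_j\mu)_\theta\big)\le\|v_m-E_jv_m\|_Q+\Lambda^m\beta .
\end{equation}

\paragraph{A recursion over scales.}
Set $E_{-1}=0$, and let $a_t(j)=\|v_t-E_jv_t\|_Q$ for $-1\le j\le L$. For $j\ge0$, write
\[
v_{t-1}=(v_{t-1}-E_jv_{t-1})+\sum_{l=0}^j\Delta_l,\qquad\Delta_l=(E_l-E_{l-1})v_{t-1}.
\]
We have $\|\Delta_l\|_Q\le a_{t-1}(l-1)$, because $\Delta_l=E_l(v_{t-1}-E_{l-1}v_{t-1})$.

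On a subcube $Q'$ that is $l$ levels below $Q$, the function $\Delta_l$ equals a fixed vector $g$. There $T_{t,\theta}\Delta_l(\theta)$ is the mean under $P_\theta$ of the statistic $z\mapsto T_{t,z}\,g$, whose norm is at most $\sqrt\Lambda\|g\|$. Apply Lemma~\ref{lem:smooth} on $Q'$ with $j-l$ levels, square, and average over $Q'$. For $F_l(\theta)=T_{t,\theta}\Delta_l(\theta)$ this gives
\[
\|F_l-E_jF_l\|_Q\le\sqrt\Lambda\,\Gamma\rho^{\,j-l}\,\|\Delta_l\|_Q .
\]
For the term $v_{t-1}-E_jv_{t-1}$ we use only the operator norm. Hence
\[
a_t(j)\le\sqrt\Lambda\,\Big(a_{t-1}(j)+\Gamma\sum_{l=0}^j\rho^{\,j-l}\,a_{t-1}(l-1)\Big).
\]

We claim that $a_t(j)\le A^t\lambda^j$ for all $t$ and all $-1\le j\le L$. For $j=-1$ this holds since $a_t(-1)\le\Lambda^{t/2}$. For $j\ge0$ we have $a_0(j)=0$, and the inductive step follows from the recursion and
\[
\sum_{l=0}^j\rho^{\,j-l}\lambda^{l-1}=\lambda^{j-1}\sum_{l=0}^j\lambda^{j-l}\le\frac{\lambda^j}{\lambda(1-\lambda)} .
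\]
Substituting the claim into \eqref{eq:tv} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Choose a positive integer $C_0$ with $A\lambda^{C_0}\le1/(200\Lambda)$, and an integer $C\ge\max\{2C_0,400\Lambda\}$. Let $m=\lceil\log_\Lambda(2N)\rceil$ and $j=C_0m$. Then $1\le m\le N$, $\ 2N\le\Lambda^m\le2\Lambda N$, and $j\le C\log(2N)\le L$. For a block of at most $m$ steps, the bound of Lemma~\ref{lem:block} is at most
\[
(200\Lambda)^{-m}+2\Lambda N\beta\le\frac1{400N}+\frac1{200N}\le\frac1{100N}.
\]

Divide the chain into $\lceil N/m\rceil$ blocks of at most $m$ steps. Let $H_{i,\theta}$ be the product of the kernels $K_{t,\theta}$ in block $i$, and let $Q_i(\theta)$ be the dyadic cube of side $2^{-ij}$ containing $\theta$. Define
\[
\nu^{(0)}_\theta=\nu_0,\qquad
\nu^{(i)}_\theta=\E_{\theta'\in Q_i(\theta)}\big[\nu^{(i-1)}_{\theta'}H_{i,\theta'}\big].
\]
Each $\nu^{(i)}_\theta$ is reachable and depends only on $Q_i(\theta)$. Lemma~\ref{lem:block}, applied on each cube of side $2^{-(i-1)j}$, gives $\E_\theta\TV(\nu^{(i-1)}_\theta H_{i,\theta},\,\nu^{(i)}_\theta)\le1/(100N)$. Markov kernels do not increase total variation distance, so by the triangle inequality
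\[
\E_\theta\,\TV\big(\nu_0H_{1,\theta}\cdots H_{i,\theta},\ \nu^{(i)}_\theta\big)\le\frac{i}{100N}.
\]
Take $i=\lceil N/m\rceil\le N$. The law $\nu^{(i)}_\theta$ depends only on the first $ij\le C_0(N+m)\le CN$ digits of each coordinate of $\theta$.
\end{proof}

\subsection{Applications}

Consider an $(\alpha,\beta)$-pan-private algorithm with batch size $k$ whose examples are computed from observations $(x,\ip{x}{\theta})$, possibly with fresh randomness. It defines a $(\Lambda,k\Lambda\beta)$-private chain with $\Lambda=\max\{2,e^{k\alpha}\}$. A step may discard some of its $k$ observations, and a chain may be lengthened by steps that do nothing. So if the algorithm reads $n$ examples and $\beta\le c/n^2$ with $c$ small enough, then \eqref{eq:use} holds for the Gaussian design with $N=n$.

\paragraph{Linear regression.}
A fixed vector is within distance $\eta$ of a uniform point of $Q$ with probability at most $2\eta\,2^{Cn}$. By \eqref{eq:use}, estimating $\theta$ to within $\eta$ with probability $3/4$ takes $\Omega(\log(1/\eta))$ examples. This holds with only $k+1$ standard normal features and with no noise in the responses.

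\paragraph{Gaussian estimation.}
Adding a little noise to the response turns an observation into a sample from an ill-conditioned Gaussian.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\eta=(1+\sqrt s)^2/\sqrt\kappa$. Since $n\ge1$, we may assume that $\kappa$ is large, and in particular that $\eta\le1$. Replace each observation by $(x,\ip{x}{\theta}+\eta g)$, with $g$ an independent standard normal. This is the image of a standard normal vector in $\R^{s+1}$ under the matrix $\left(\begin{smallmatrix}I&0\\\theta^{\top}&\eta\end{smallmatrix}\right)$. The matrix has norm at most $1+\sqrt s$, and its inverse has norm at most $(1+\sqrt s)/\eta$. After multiplication by $(1+\sqrt s)/\eta$, the covariance therefore lies between $I$ and $\kappa I$. Run the learner on these vectors and undo the scaling in its output, obtaining a distribution $\widehat P$.

The set
\[
S_\theta=\{(x,y):\ |x_1|\ge1/100,\ |y-\ip{x}{\theta}|\le3\eta\}
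\]
has true probability at least $0.98$. So $\E\,\widehat P(S_\theta)\ge\frac34(0.98-\frac14)>\frac12$. On the other hand, for a fixed point $(x,y)$ and fixed $\theta_2,\ldots,\theta_s$, membership in $S_\theta$ confines $\theta_1$ to an interval of length $600\eta$. Thus \eqref{eq:use} gives $\frac12<\frac1{100}+600\eta\,2^{Cn}$, and $n=\Omega(\log\kappa)$.
\end{proof}

\section{Lower bounds for halfspaces}\label{sec:halfspaces}

In this section we prove Theorem~\ref{thm:main} by placing many copies of the problem of Section~\ref{sec:core} in one halfspace. Constants depend only on $k$ and $\alpha$. Let $\Lambda=\max\{2,e^{k\alpha}\}$, and let $C$ be given by Theorem~\ref{thm:core}.

We may assume that $db$ exceeds any given constant. Indeed, take two halfspaces that agree at one point and disagree at another, and give these points probabilities $1-2\eps$ and $2\eps$. If $n\le1/(8\eps)$, the sample misses the second point with probability at least $3/4$, so the learner fails on one of the two targets with probability at least $3/8$. Hence $n>1/(8\eps)$, which is the claimed bound when $db$ is bounded.

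\subsection{The hard distribution}

Let $L=\lceil C\log(2db)\rceil$ and $p=\lceil L/b\rceil$. An $L$-bit number can be written in base $2^b$ on $p$ coordinates, and it is then a linear function of those coordinates. For integers $r$ and $g$ chosen below, we reserve
\begin{itemize}
\item $g$ coordinates for an integer $u\in I_{gb}$;
\item for each $i\in[r]$, $kp$ coordinates for numbers $x^i_1,\ldots,x^i_k\in2^{-L}I_L$;
\item for each $i\in\{2,\ldots,r\}$, one coordinate $\chi_i$. We set $\chi_1=1-\sum_{i\ge2}\chi_i$.
\end{itemize}
If $d\ge2(kp+1)$, take $g=\lfloor d/2\rfloor$ and $r=\lfloor d/(2kp+2)\rfloor$. Otherwise $p=1$, because $p\ge2$ would give $b<L$ and $db<(4k+2)L$, which is false for large $db$. In this case $d<2k+2$, and we take $g=r=1$, using $k+1\le d$ coordinates. Put $B=gb-s$. In both cases
\begin{equation}\label{eq:params}
B=\Omega(db),\qquad r=\Omega(d/p)=\Omega\big(d\cdot\min\{1,b/\log d\}\big).
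\end{equation}

Draw $\theta^1,\ldots,\theta^r$ independently and uniformly from $[0,1)^s$. The target labels a point $1$ exactly when
\[
u>2^B\sum_{i=1}^r\big\langle\theta^i,\ (x^i_1,\ldots,x^i_k,\chi_i)\big\rangle .
\]
Both sides are affine in the coordinates, so the target is in $\HS_b^d$. It labels the origin $0$.

An \emph{example of type $i$} is made from an observation $(x,y)=(x,\ip{x}{\theta^i})$ of the grid design and an independent uniform bit $\ell$. We set $x^i=(x_1,\ldots,x_k)$, $\chi_i=1$ and
\[
u=\lfloor2^By\rfloor+\ell,
\]
and leave all other coordinates zero. Since $0\le y<s$, we have $0\le u\le s2^B<2^{gb}$. The label of this point is $\ell$. To define the encoding on all inputs, we map any pair $(x,y)$ that is out of range to the origin.

The distribution $\D$ produces the origin with probability $1-4\eps$. Otherwise it produces an example of a uniformly random type. Let $\err_i(\theta^i,h)$ be the error of a hypothesis $h$ on examples of type $i$.

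\begin{lemma}\label{lem:fixed}
For every function $h:I_b^d\to\{0,1\}$, every $i$ and every dyadic cube $Q$ of side $2^{-J}$ with $J\le B-6$, we have $\E_{\theta\in Q}\,\err_i(\theta,h)\ge\frac12-\frac1{128}$.
\end{lemma}
\begin{proof}
Fix $x$ and the first $k$ coordinates of $\theta$, and regard $h$ as a function of $u$. The variable $Y=2^B\ip{x}{\theta}$ is uniform on an interval of length $2^{B-J}\ge64$. The laws of $Y$ and $Y+1$ are therefore within total variation distance $1/64$. The expected error is $\frac12+\frac12\E\big[h(\lfloor Y\rfloor)-h(\lfloor Y+1\rfloor)\big]\ge\frac12-\frac1{128}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

With probability at least $3/4$ the learner has error at most $\eps$ under $\D$, and then its average error over the $r$ types is at most $1/4$. So there is a type $i$ with
\begin{equation}\label{eq:accurate}
\E\,\err_i(\theta^i,h)\le\tfrac34\cdot\tfrac14+\tfrac14=\tfrac7{16},
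\end{equation}
where the expectation includes the choice of $\theta^1,\ldots,\theta^r$. Let $N_0=\lfloor(B-6)/C\rfloor\ge1$, and suppose for contradiction that
\begin{equation}\label{eq:few}
n\le\frac{rN_0}{400\eps}.
\end{equation}
By \eqref{eq:params}, refuting \eqref{eq:few} proves the theorem.

Put $N=\min\{n,N_0\}$. Then $CN\le B-6$ and $L\ge C\log(2N)$. If $c$ is small enough, then also $k\Lambda\beta\le1/(CN^2)$.

Let the \emph{environment} consist of the vectors $\theta^{i'}$ for $i'\ne i$, the types of the $n$ examples (with the origin as an additional type), all the bits $\ell$, and all examples not of type $i$. It is independent of $\theta^i$ and of the observations behind the examples of type $i$. The expected number of examples of type $i$ is $4\eps n/r\le N_0/100$. So with probability at least $0.99$ there are at most $N$ of them.

\paragraph{Pan-private learners.}
Call an environment \emph{good} if it has at most $N$ examples of type $i$, and fix a good one. We form a chain with one step for each batch that contains an example of type $i$. The step receives $k$ observations, builds the batch from as many of them as it needs, and updates the state. It then processes the following batches, stopping before the next one that contains type $i$. Batches that precede the first step are absorbed into the initial law. Changing the input of a step changes at most $k$ examples, and the remainder of the step is post-processing. The chain is therefore $(\Lambda,k\Lambda\beta)$-private. We pad it to length $N$.

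\paragraph{Robust aggregation.}
Here a good environment must also have at most half of the users of each round of type $i$. A user has type $i$ with probability at most $4\eps\le1/4$. By Hoeffding's inequality, a round with $m$ users violates the condition with probability at most $e^{-m/8}\le1/(100T)$. So the environment is good with probability at least $0.98$.

Fix a good environment. Since the monoid is commutative, we may add up each round with the users of type $i$ last. Let the state consist of the public coins, the transcript of the completed rounds and the current partial sum. Each user of type $i$ is one step of a chain. As before, the work between these users is absorbed into the preceding step or the initial law. Just after such a user is added, the partial sum includes at least half of the round. By robustness it is $(\alpha,\beta)$-private in that user's example, for every value of the public coins and the earlier transcript. The law of the latter does not depend on that example. So this chain is also $(\Lambda,k\Lambda\beta)$-private, and we pad it to length $N$.

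\paragraph{Conclusion.}
In both cases, given a good environment, the chain runs on independent batches from $P_{\theta^i}$ with $\theta^i$ uniform. Apply \eqref{eq:use} with $\Phi=1-\err_i$, and then Lemma~\ref{lem:fixed} with $J=CN$. The conditional expectation of $\err_i(\theta^i,h)$ is at least $\frac12-\frac1{128}-\frac1{100}>0.48$. Hence $\E\,\err_i(\theta^i,h)>0.98\cdot0.48>\frac7{16}$, which contradicts \eqref{eq:accurate}. \qed

\section{Separating batches of size $d$ from smaller batches}

We now prove the two upper bounds in Theorem~\ref{thm:transition}. Constants in this section depend on $d,\alpha,\eps$ and $\delta$. It suffices to produce a list of $O(1)$ halfspaces that, with probability $1-\delta/2$, contains one with error at most $\eps/2$. We can then estimate the error of each to within $\eps/4$ by randomized response on $O(1)$ fresh examples, and output the best.

\subsection{Single examples: $O(b)$ suffice}

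The algorithm maintains a public guess $\mu$ for $\D$ and improves it by multiplicative weights, as in \citep{HR10,Fel17}. The sets on which the guess is tested come from a cutting. Similar families of sets were used for distributed learning of halfspaces by \citet{BKMS21}.

We use the weighted cutting theorem \citep{CF90,Mat91}. It states that, for every probability distribution on finitely many hyperplanes in $\R^m$ and every $\eta\in(0,1)$, the space can be subdivided into $O_m(\eta^{-m})$ possibly unbounded simplices, such that the hyperplanes meeting the interior of any one simplex have total probability at most $\eta$.

Take $\eta=\eps/4$, and apply the theorem in $\R^{d+1}$ to the hyperplanes $\{(w,w_0):w\cdot x=w_0\}$ with weights $\mu(x)$. For the $j$th simplex, let $h_j$ be a halfspace with parameters in its interior. Let $U_j$ be the set of points $x$ whose hyperplanes meet that interior. Every $f\in\HS_b^d$ is represented by all the parameters in some open set, and hence by an interior point of some simplex. We obtain $J=O(1)$ pairs $(h_j,U_j)$ with $\mu(U_j)\le\eta$, such that every $f$ agrees with some $h_j$ outside $U_j$. By repeating pairs we can make $J$ independent of $\mu$.

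\begin{proof}[Proof of Theorem~\ref{thm:transition}(1)]
Let $\mu_1$ be uniform on $I_b^d$. At step $t=1,\ldots,m$, choose $U$ uniformly among the $J$ sets for $\mu_t$. Apply $\alpha$-randomized response to the bit $\mathbf 1_U(x_t)$, and remove the bias. Subtracting $\mu_t(U)$ gives a number $g$ with conditional mean $\D(U)-\mu_t(U)$ and with $|g|\le V=O(1)$. Set $\mu_{t+1}(x)\propto\mu_t(x)\exp(\tau g\mathbf 1_U(x))$, where $\tau>0$ is a step size. The state is computed from the randomized responses, so the algorithm is $(\alpha,0)$-pan-private.

By Hoeffding's lemma, with $\KL$ measured in nats,
\[
\KL(\D\|\mu_{t+1})-\KL(\D\|\mu_t)
=-\tau g\D(U)+\ln\E_{\mu_t}e^{\tau g\mathbf 1_U}
\le-\tau g\big(\D(U)-\mu_t(U)\big)+\frac{\tau^2V^2}8 .
\]
Take expectations, sum over $t$, and use $\KL(\D\|\mu_1)\le db$. For a uniformly random step $t$ we get
\[
\E\big(\D(U)-\mu_t(U)\big)^2\le\frac{db}{\tau m}+\frac{\tau V^2}8\le\frac{\eta^2\delta}{2J},
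\]
for a small constant $\tau$ and some $m=O(b)$. By Markov's inequality and a union bound, with probability $1-\delta/2$ all $J$ sets for $\mu_t$ satisfy $\D(U_j)\le2\eta$. The corresponding halfspaces $h_j$ then form the required list.
\end{proof}

\subsection{Batches of $d$ examples: $O(\log b+\log(1/\beta))$ suffice}

We choose the parameters of the halfspace one at a time, as in \citep{BMNS19,KMST20}. Following \citet{NTY26}, each parameter is taken to lie between values computed from separate groups of examples. A compression argument \citep{LW86} lets us reduce the groups to $d$ examples. The price is that a group gives a good value only with small constant probability. We therefore use the following one-dimensional subroutine, which is proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
Fix $\alpha>0$ and $\gamma,\delta\in(0,1)$. For $B\ge2$ and $\beta\in(0,1/2)$ there is an $(\alpha,\beta)$-pan-private algorithm that reads, one at a time, $O(\log B+\log(1/\beta))$ independent values from an unknown distribution $P$ on $I_B$, and outputs $O(1)$ elements of $I_B$. With probability at least $1-\delta$, every interval $I$ with $P(I)\ge\gamma$ contains one of them.
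\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:transition}(2)]
By Cramer's rule, the target has an integer representation $(w,w_0)$ with $w\ne0$ and all entries at most $W=2^{O(b)}$ in absolute value \citep{Mur71}. Divide it by $\max_j|w_j|$. Positive points now satisfy $w\cdot x\ge w_0$, negative points satisfy $w\cdot x\le w_0-1/W$, and some $w_j$ equals $\pm1$. We try all $2d$ choices of this index and sign, and analyze the correct one.

The remaining parameters form a vector $v\in[-W,W]^d$. The inequality for a labeled example $z$ defines a closed convex set $K_z\subseteq\R^d$. Put $\loss(v)=\Pr_z[v\notin K_z]$. This is an upper bound on the error of the halfspace given by $v$, and some $v$ in the box has loss zero.

Define constants backwards from $\eps_d=\eps/2$. Given $\eps_i$, choose $m_i\ge d$ with $\binom{m_i}d(1-\eps_i/2)^{m_i-d}\le1/4$, and set
\[
\eps_{i-1}=\frac1{4m_i},\qquad\gamma_i=\frac1{2\binom{m_i}d}.
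\]
Call $u\in\R^i$ \emph{good} if it is the prefix of a point of the box with loss at most $\eps_i$. The empty prefix is good. Given a good $u\in\R^{i-1}$, we show how to list $O(1)$ extensions by one coordinate, one of which is good with probability $1-\delta/(2d)$.

For a collection $S$ of examples, let $\lex(S)$ be the lexicographically least point of the box that has prefix $u$ and lies in $K_z$ for all $z\in S$, if there is such a point. If $|S|\ge d$ and $\lex(S)$ exists, then $\lex(S)=\lex(S')$ for some $d$ examples $S'$ from $S$. To see this, consider the convex set of points of the box with prefix $u$ that precede $\lex(S)$. This set and the sets $K_z$ have no common point. By Helly's theorem, at most $d+1$ of them already have no common point. The first set must be among these, since the $K_z$ do have a common point.

Now let $S$ consist of $m_i$ random examples. Since $u$ is good, $\lex(S)$ exists with probability at least $1-m_i\eps_{i-1}=3/4$. By the choice of $m_i$, the probability is at most $1/4$ that some $d$ examples $S'$ from $S$ give a point $\lex(S')$ that has loss above $\eps_i/2$ and satisfies all the other examples. So with probability at least $1/2$, some $S'$ gives a point of loss at most $\eps_i/2$. By a union bound over the choices of $S'$, a single random batch $S'$ of $d$ examples satisfies
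\[
\Pr\big[\lex(S')\text{ exists and has loss at most }\eps_i/2\big]\ge\gamma_i .
\]

Let $I\subseteq\R$ be the convex hull of the $i$th coordinates of the points of the box with prefix $u$ and loss at most $\eps_i/2$. The sets $K_z$ are convex, so a point on the segment between two such points has loss at most $\eps_i$. Thus every element of $I$ extends $u$ to a good prefix.

Map each batch $S'$ to the $i$th coordinate of $\lex(S')$, or to $0$ if that point does not exist. The result lies in $I$ with probability at least $\gamma_i$. There are only $2^{O(b)}$ possible batches, so the possible results can be listed in increasing order and identified with an initial segment of $I_B$, where $B=O(b)$. Lemma~\ref{lem:net} gives the desired list of extensions.

We apply this procedure to every listed prefix, for $i=1,\ldots,d$, using fresh batches each time. There are $O(1)$ calls in total, and with probability $1-\delta/2$ the final list contains a vector of loss at most $\eps/2$. Each example enters only one call, and only the outputs of completed calls are kept. Given everything that precedes the call containing a changed example, the rest of the intruder's view is a post-processing of that call's output and at most one of its states. The learner is therefore $(\alpha,\beta)$-pan-private.
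\end{proof}

\section{Conclusions and Open Problems}

The factors of dimension and bit length identified by \citet{FX14} are not peculiar to pure privacy. They persist under approximate privacy for one-pass pan-private learners, and for the robust aggregation protocols of Theorem~\ref{thm:main}. In fixed dimension, a pan-private learner escapes the factor $b$ exactly when it can process $d$ examples together.

Several quantitative questions remain. We treat $\alpha$ as a constant, and do not obtain the factor $1/\alpha$ that is known for pure privacy. On the Boolean cube our bound is $\Omega(d^2/\log d)$, and we do not know whether the logarithm can be removed. Our upper bounds are for fixed $d$, so the true exponent of $d$ in these models may be larger than two. Our constants also deteriorate with the batch size. It would be interesting to know whether $\Omega(d^2b)$ examples are still necessary when $k$ is as large as $d/2$.

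\appendix

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

The algorithm first finds suitable prefix lengths and then finds the frequent prefixes of those lengths. This is the strategy of \citet{BNS13} and \citet{BNSV15}, implemented here with collision tests and with a bounded-noise histogram in the spirit of \citet{BC20}.

We use noisy binary search \citep{KK07,GP24}. Suppose that we can flip coins with unknown probabilities of heads $p_0\ge\cdots\ge p_{B+1}$, and that we are given a target in $[p_{B+1},p_0]$. For any fixed accuracy and confidence, $O(\log B)$ flips suffice to find an index $\ell$ such that $[p_{\ell+1},p_\ell]$ contains a point within that accuracy of the target.

A \emph{node at level $\ell$} is the interval of elements of $I_B$ with a given $\ell$-bit prefix. Let $c_\ell$ be the probability that two independent values from $P$ lie in the same node at level $\ell$. Then $1=c_0\ge\cdots\ge c_B$, and we set $c_{B+1}=0$. Let $\zeta=\gamma^2/2$.

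\paragraph{Finding the levels.}
To flip coin $\ell\le B$, assign fresh independent random signs to the nodes at level $\ell$. For each of the next two values, record an $\alpha$-randomized response to the sign of its node. The coin shows heads if the two responses agree, which has probability $\frac12+\frac12\tanh^2(\alpha/2)\,c_\ell$. Coin $B+1$ is fair.

For each multiple $\tau\in[0,1]$ of $\zeta/4$, use noisy binary search to find $\ell(\tau)$ such that $[c_{\ell(\tau)+1},c_{\ell(\tau)}]$ meets $[\tau-\zeta/4,\tau+\zeta/4]$. Mark the levels $0$ and $B$, and every level $\ell(\tau)$ or $\ell(\tau)+1$ that is at most $B$. This marks $O(1)$ levels and uses $O(\log B)$ values. We choose the confidence so that all the searches succeed with probability $1-\delta/2$.

If they do, then any two consecutive marked levels $\ell<\ell'$ satisfy
\begin{equation}\label{eq:levels}
\ell'=\ell+1\qquad\text{or}\qquad c_\ell-c_{\ell'}\le\zeta .
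\end{equation}
Indeed, if $c_\ell-c_{\ell'}>\zeta$, then $[\tau-\zeta/4,\tau+\zeta/4]\subset(c_{\ell'},c_\ell)$ for one of the targets $\tau$. By monotonicity, $\ell\le\ell(\tau)<\ell(\tau)+1\le\ell'$. The two middle levels are marked, so $\ell'=\ell+1$.

\paragraph{Finding the heavy nodes.}
Let $\mathcal N$ be the distribution on $\{-H,\ldots,H\}$ with probabilities proportional to $e^{-\alpha|i|/2}$, where $H=\lceil(2/\alpha)\ln(2/\beta)\rceil$. Changing one value moves at most two entries of a histogram, each by one. Adding independent noise from $\mathcal N$ to every entry therefore makes the histogram $(\alpha,\beta)$-differentially private.

For each marked level, initialize one counter per node with independent noise from $\mathcal N$. Read $m$ fresh values, incrementing the counter of each. Add fresh noise from $\mathcal N$ to every counter, keep the nodes whose counters are at least $\gamma m/4$, and erase the counters. The algorithm outputs both endpoints of every node that is kept.

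We choose $m=O(\log(1/\beta))$ to have two properties. First, $2H\le\gamma m/8$. Second, with probability $1-\delta/2$, each of the $O(1)$ nodes of mass at least $\gamma/2$ on a marked level receives at least $3\gamma m/8$ values. All such nodes are then kept. Any node that is kept received at least $\gamma m/8$ values, so at most $8/\gamma$ nodes are kept per level.

\paragraph{Privacy.}
A value used for a coin affects only one randomized response. Now consider a value used in a histogram. If the intrusion occurs after this value is read and before the counters are erased, the initial noise protects it, and the output is a post-processing of the exposed state and the other values. For any other time of intrusion, the final noise protects it.

\paragraph{Accuracy.}
Assume that both events of probability $1-\delta/2$ hold. Suppose that an interval $I$ with $P(I)\ge\gamma$ contains no output element. We show by induction that, at each marked level, $I$ lies inside a single node. This is clear at level $0$.

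Suppose that it holds at a marked level $\ell$, and let $\ell'$ be the next marked level. We claim that some node $v$ at level $\ell'$ has $P(v\cap I)\ge P(I)/2$. If $\ell'=\ell+1$, one of the two children of the node containing $I$ has this property. Otherwise, by \eqref{eq:levels}, the probability that two values lie in $I$ but in different nodes at level $\ell'$ is at most $\zeta$. Hence $\sum_vP(v\cap I)^2\ge P(I)^2-\zeta\ge P(I)^2/2$, and the claim follows.

The node $v$ has mass at least $\gamma/2$, so its endpoints are in the output. The interval $I$ meets $v$ and contains neither endpoint, so $I\subseteq v$. This completes the induction. At level $B$ it shows that $I$ is a single element of mass at least $\gamma$. That element is in the output, a contradiction. \qed

\end{document}
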